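# Per-Pair Robust Estimators Do Not Add Up: Regret Lower Bounds for Plug-In Heavy-Tailed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Model-based algorithms for heavy-tailed reinforcement learning typically compute one robust score for each state-action pair and compare policies by adding the scores. We show that this design has a polynomial cost that no exploration bonus removes. Our example is one known deterministic MDP with horizon $H$ and $2H-1$ states, whose reward noise has $p$-th moment at most $\nu$, $p\in(1,2]$. We consider scores that behave regularly on noiseless data, and learners that never prefer a policy with both a lower score and at least as many visits. The number of episodes $K$ is large, and the failure probability is at most $1/(HK)$. When only two policies are competitive and they differ in $k\in\{1,H\}$ steps, the minimax regret is $(k\nu K)^{1/p}$ up to logarithms. Every learner in our class misses one of these two rates by a factor $\Omega(H^{(p-1)/p^2})$, even if its score knows the MDP, $p$ and $\nu$. If the score does not use $\nu$ and is optimal for $k=1$, then under a further mild condition on the failure probability, the regret for $k=H$ is as large as if the per-pair errors had simply been summed. Both bounds are tight up to logarithms. The loss disappears for sub-Gaussian noise, and also when each pair keeps two scores.

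**INDEX TERMS** Reinforcement learning, heavy-tailed rewards, robust estimation, regret lower bounds.

## I. INTRODUCTION

Reinforcement learning (RL) algorithms for heavy-tailed rewards are commonly built in two layers. A robust estimator turns the rewards of each state-action pair into a number, and a planner adds these numbers along trajectories. Zhuang and Sui [2] use truncated means in the first layer. Park and Lee [1] use the $p$-robust estimator of [4], which takes the moment order $p$ as input but not the moment bound $\nu$. The reward terms in Theorems 1 and 2 of [1] grow polynomially with the number of pairs, because their analysis sums one confidence radius per pair.

Such a sum ignores cancellation. The noise along a path of $H$ independent rewards has size $H^{1/p}$, not $H$. Under sub-Gaussian noise one can keep the per-pair estimates and attach the bonus to the whole path [5], [6]. It is natural to try to improve [1] in the same way, perhaps with a better estimator.

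We determine how far this can go on a two-chain MDP similar to the one in the experiments of [1]. Write $q=p/(p-1)$, and suppose that two competitive policies differ in $k\in\{1,H\}$ steps. The table gives the worse of the two ratios between the high-probability regret and $(k\nu K)^{1/p}$. It omits logarithms and uses the assumptions of Sections III–V.

| Learner | Best possible ratio |
|---|---|
| One regular score per pair, sub-Gaussian noise ($p=2$) | $1$ |
| One regular score per pair, tuned to $\nu$ | $H^{1/(pq)}$ |
| One regular score per pair, not using $\nu$ | $H^{1/q}$ |
| Two scores per pair, tuned to $\nu$ | $1$ |

The middle rows are our main results. With finite variance they read $H^{1/4}$ and $H^{1/2}$. In both rows the planner may know the MDP and $\nu$.

The proofs rest on a conflict between two uses of the same score. To choose reliably between two actions at one state, a score must discount a rare large loss. Along a long path such losses occur regularly, and they determine the value of the path. The score of a pair does not reveal which comparison will matter, since that depends on the rewards of other pairs.

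## II. RELATED WORK

Bubeck et al. [3] established the rate $K^{1/p}$ for bandits. We use their two-point reward laws and standard robust estimators. The worst-case lower bound for tabular RL has order $(SA)^{1/q}T^{1/p}$ [2]. Later upper bounds cover function approximation [14] and best-of-both-worlds learning [15]. A worst-case bound does not say whether an algorithm can exploit an easy instance, which is our question.

Genalti et al. [9] and Genalti and Metelli [10] prove that a learner that does not know $\nu$ must pay for it. Our lower bounds have a different cause. They persist when the planner is told $\nu$, and Theorem 1 persists when the score is told as well.

Lattimore and Szepesvári [8] and Simchowitz and Jamieson [7] give instance-wise lower bounds for optimistic algorithms under light tails. Our class is not limited to optimism, and on our instances it contains a nearly optimal learner when the tails are light.

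In statistics, Lugosi and Mendelson [13] study direction-dependent accuracy for multivariate means. Chen and Cherapanamjeri [12] show that affine-equivariant estimation loses about $\sqrt d$ under heavy tails. Devroye et al. [11] rule out certain sub-Gaussian estimators by comparing laws with rare and frequent outliers. The change of measure in Appendix B adapts that idea, and a logarithmic correction like ours appears in [12]. To our knowledge, no earlier regret lower bound holds for all regular per-pair estimators together with all symmetric, nonincreasing count-based bonuses.

## III. PROBLEM FORMULATION

Fix $H\ge2$. The MDP consists of two chains of length $H$ with a common initial state.

- At step $h$ of the first chain there are two state-action pairs, $(h,1)$ and $(h,2)$. Both lead to the next state of that chain.
- At step $h$ of the second chain there is one pair, $(h,3)$.

There are $2H-1$ states and $3H$ pairs. We identify a policy with the set of $H$ pairs that it visits. Let $\alpha=\{(h,1)\}_{h\le H}$ and $\beta=\{(h,3)\}_{h\le H}$. The transitions are known.

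The $n$-th visit to pair $e$ reveals $X^e_n$. All these variables are independent, and those of one pair are identically distributed. Their means satisfy $\mu_e\in[0,1]$, and $\mathbb E|X_n^e-\mu_e|^p\le\nu$. The value of a policy is $V(\pi)=\sum_{e\in\pi}\mu_e$, and its gap is $\max_{\pi'}V(\pi')-V(\pi)$. The regret $\mathcal R$ is the sum of the gaps of the policies played in $K$ episodes. We put $T=HK$.

*Definition 1 (Local and Global Instances):* An instance is *local* if there are two policies that differ in one step such that every other policy has gap at least $1/8$. It is *global* if there are two policies, one of them $\beta$, with this property. We call the two policies the *candidates*. We set $k=1$ for local instances and $k=H$ for global ones.

We say that $R$ *bounds the regret* on a class if $\mathbb P(\mathcal R\le R)\ge1-\delta$ on every instance in the class. Throughout, we assume
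$$\delta\le\frac1{HK},\qquad L:=\log\frac1\delta,\qquad K\ge\bigl(C_pHL(\nu+1/\nu)\bigr)^{C_p}.\tag{1}$$
The constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$. The constant in (1) is taken sufficiently large. The choice $\delta=1/(3T)$ in Theorem 2 of [1] meets the first condition.

## IV. METHOD

We first define the class to which the lower bounds apply.

*Definition 2 (Regular Score):* A *score* is a family of functions $f^e_n:\mathbb R^n\to\mathbb R$. After $n\ge1$ visits, pair $e$ has score $f_n^e(X^e_1,\dots,X^e_n)$. An unvisited pair has score $+\infty$. The score is *regular* if $f_n^e(x,\dots,x)=F_n(x)$ for $x\in[0,1]$, where $F_n$ does not depend on $e$ and
$$\tfrac12(x-y)\le F_n(x)-F_n(y)\le2(x-y),\qquad F_{n+1}(x)\le F_n(x)\tag{2}$$
for all $0\le y\le x\le1$.

Regularity constrains the score only on constant samples. Every estimator that returns $x$ on the sample $(x,\dots,x)$ is regular. Examples are the median of means, the trimmed mean and Catoni's M-estimator. Adding a common nonincreasing count bonus, or a per-pair bonus that vanishes on constant samples, preserves regularity. The score may depend on the MDP, $p$, $K$ and $\delta$.

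*Definition 3 (Plug-In Learner):* In a given episode, $\pi'$ *dominates* $\pi$ if both of the following hold:

1. No pair of $\pi'\setminus\pi$ has been visited more often than any pair of $\pi\setminus\pi'$.
2. The sum of the scores over $\pi'\setminus\pi$ is strictly larger than the sum over $\pi\setminus\pi'$.

A *plug-in learner* for a regular score never plays a dominated policy after episode $\sqrt K$. It is otherwise arbitrary.

For example, a learner may visit every pair once and then maximize
$$\sum_{e\in\pi}\mathrm{score}(e)+G_t\bigl((N_e)_{e\in\pi}\bigr),\tag{3}$$
where $N_e$ is the visit count and $G_t$ is any symmetric function that is nonincreasing in each count. This includes additive bonuses and path-level bonuses such as that of [5].

Our upper bounds use the following plug-in learner.

---

**Algorithm 1** Two-Candidate Planning

**Input:** a regular score, nonincreasing widths $w_1,w_H$, and a positive integer $n_1\le\sqrt K/3$.

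1. Play each of $\alpha$, $\{(h,2)\}_{h\le H}$ and $\beta$ for $n_1$ episodes.
2. In each later episode, let $\Pi$ contain the policies whose total score is within $1/16$ of the largest.
3. If $\Pi=\{\pi,\pi'\}$ and these differ in $k\in\{1,H\}$ steps, choose the one with the larger index. The index of $\pi$ is $\sum_{e\in\pi\setminus\pi'}\mathrm{score}(e)+w_k(\min_{e\in\pi\setminus\pi'}N_e)$.
4. In all other cases, or if that choice is dominated, play a policy of largest total score.

---

A policy of largest total score is never dominated, so Definition 3 holds. The *two-score variant* uses a second score in line 3 when $k=H$, and it omits the domination test. It need not be a plug-in learner.

### A. COMPARISON WITH $p$-HEAVY-UCRL2 [1]

Let $\gamma$ be the tuning parameter of [1], let $s=\gamma n^{1/p}$, and let $\psi_p$ be its influence function. Take
$$f_n(x_1,\dots,x_n)=\frac sn\sum_{i\le n}\psi_p(x_i/s)+\gamma n^{-1/q}.$$
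For $u\ge0$ we have $\psi_p(u)=\log(1+u+b_pu^p)$. Hence $\psi_p'(u)\to1$ and $\psi_p(u)-u\psi_p'(u)=O(u^p)$ as $u\downarrow0$.

It follows that the $x$-derivative of $s\psi_p(x/s)$ lies in $[1/2,2]$ for large $\gamma$. Its $n$-derivative is $O(\gamma^{1-p}n^{-1-1/q})$, which is outweighed by that of $\gamma n^{-1/q}$. The score is therefore regular for $\gamma\ge C_p$. The rest of the confidence radius in [1] has the form $G_t$ in (3). So planning with the optimistic rewards of [1] in every episode, with known transitions, is a plug-in learner.

### B. COMPARISON WITH OTHER LEARNERS

We make no claim about posterior sampling, the Q-learning algorithm of [1], or the methods of [14] and [15]. These need not satisfy Definition 3. The same applies to bonuses that combine the empirical moments of several pairs nonadditively.

## V. REGRET ANALYSIS

We assume (1) in every statement. The first result is a trade-off between local and global instances.

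*Theorem 1 (Lower Bound for Any Regular Score):* Suppose that $0<R\le K/8$ bounds the regret of a plug-in learner on local instances. Then there is a global instance on which every plug-in learner with the same score has, with probability at least $1/2$,
$$\mathcal R\ge c\,\frac{H\nu K}{\max\{R,(\nu K)^{1/p}\}^{p-1}}.\tag{4}$$

The proof is in Appendix A. A learner that is nearly minimax on local instances thus has regret $\tilde\Omega(H(\nu K)^{1/p})$ on a global one. A score that knows $\nu$ can reduce this by accepting more regret on local instances. The next theorem shows that a score that does not know $\nu$ gains almost nothing in this way.

*Theorem 2 (Lower Bound for Scores That Do Not Use $\nu$):* Fix a regular score and $\kappa\ge1$, and assume
$$L\ge C\log(2\kappa L)\log(2HL).\tag{5}$$
Suppose that for each $\nu'\in[\nu/(1000\kappa L)^2,\nu]$, some plug-in learner with this score has regret bounded by $\kappa(\nu'K)^{1/p}L^{1/q}$ on local instances with moment bound $\nu'$. That learner may depend on $\nu'$.

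Then there is a global instance with moment bound $\nu$ on which every plug-in learner with this score has, with probability at least $1/2$,
$$\mathcal R\ge c\,H(\nu K)^{1/p}\Bigl(\frac L{\log2\kappa}\Bigr)^{1/q}.\tag{6}$$

The proof is in Appendix B. For fixed $H$ and polylogarithmic $\kappa$, condition (5) holds for all large $K$.

For constant $\kappa$, the right side of (6) has order $(SA)^{1/q}(\nu T)^{1/p}L^{1/q}$, since our MDP has $\Theta(H)$ pairs. Such a score therefore pays the worst-case rate of [2] on an instance with only two competitive policies. Within this class, the factor $(SA)^{1/p}$ in Theorem 1 of [1] cannot be reduced below $(SA)^{1/q}$ even on that instance.

*Theorem 3 (Matching Upper Bounds):* There is a quantity $B_0$, at most polynomial in $H,L,\nu,1/\nu$ for fixed $p$, with the following property. In each case below, a single choice of inputs bounds the regret on both classes $k\in\{1,H\}$ by $B_0$ plus the stated term.

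- **(a)** For sub-Gaussian noise with variance proxy $\nu$, Algorithm 1 with the sample mean attains $C\sqrt{k\nu KL}$.
- **(b)** For each $\lambda\in[1,H]$, Algorithm 1 with a clipped mean attains $C(\lambda+k\lambda^{1-p})(\nu K)^{1/p}L^{1/q}$.
- **(c)** Algorithm 1 with the median of means attains $Ck(\nu K)^{1/p}L^{1/q}$. For any smaller moment bound $\nu'$, the same score and the same $B_0$ give this bound with $\nu'$ in place of $\nu$.
- **(d)** The two-score variant attains $C(k\nu K)^{1/p}L^{1/q}$.

The proof is in Appendix C. By (1), $B_0$ is of lower order. Part (b) with $\lambda\le H^{1/p}$ matches (4) up to a factor $O(L)$. Part (c) meets the hypothesis of Theorem 2 with constant $\kappa$, so (6) is tight up to a constant in that case. The next statement, whose proof is standard, confirms the benchmark.

*Theorem 4 (Benchmark):* For every learner and each $k\in\{1,H\}$, some instance of class $k$ has $\mathcal R\ge(k\nu K)^{1/p}/8$ with probability at least $1/4$.

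*Corollary 1 (Price of One Score):* Suppose that $\kappa(k\nu K)^{1/p}$ bounds the regret of a plug-in learner for both $k=1$ and $k=H$. Then $\kappa\ge cH^{1/(pq)}$. Some plug-in learner attains $\kappa\le CH^{1/(pq)}L^{1/q}$.

*Corollary 2 (Gap-Dependent Form):* Under the hypotheses of Theorem 2, let $Hg$ be the gap between the candidates of its hard instance. On that instance, every plug-in learner with the given score has
$$\mathcal R\ge c_p\,H\,(\nu/g)^{1/(p-1)}\,L/\log2\kappa$$
with probability at least $1/2$. The two-score variant has $\mathcal R\le C_p(\nu/g)^{1/(p-1)}L$ with probability at least $1-\delta$.

These three statements are proved in Appendix D. The quantity $g$ is the gap per step, as in Theorem 2 of [1]. A finite-time bound of that form must therefore grow linearly with the number of states for these learners, although the instance does not require it. The hard value of $g$ depends on $K$, so Corollary 2 is not an asymptotic statement about a fixed instance.

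## VI. CONCLUSION

On one known MDP and at high confidence, planning with a single regular score per pair loses a polynomial factor in the horizon under heavy tails. Up to logarithms, the factor is $H^{1/(pq)}$ if the score uses the moment bound and $H^{1/q}$ if it does not. A second score per pair removes the loss on this MDP. We leave open how many scores general MDPs require, and whether randomized scores can avoid the loss.

## APPENDIX A
### PROOF OF THEOREM 1

Lemma 1 turns a regret bound on local instances into a deviation bound for the score. Lemma 2 shows that this deviation bound misleads the learner on a global instance.

We abbreviate $f^h_n=f_n^{(h,1)}(X_1^{(h,1)},\dots,X_n^{(h,1)})$. Let $P_{\theta,M}$ be the law that equals $1/2-M$ with probability $\theta$ and $1/2$ otherwise. We call the first value an *outlier*. This law has mean $1/2-\theta M$ and central $p$-th moment at most $2\theta M^p$.

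*Lemma 1:* Suppose that $0<R\le K/8$ bounds the regret of a plug-in learner on local instances with moment bound $\nu'$. Let pair $(h,1)$ have a law with mean $\mu\in[1/4,1/2]$ and central $p$-th moment at most $\nu'$. Let $n_0\ge\sqrt K$ and $\Delta=R/n_0\le1/4$. Then
$$\mathbb P\bigl(\exists n\in[n_0,K/4]:\ f^h_n<F_n(\mu-\Delta)\bigr)\le\delta.$$

*Proof:* Give $(h,2)$ the constant reward $\mu-\Delta$. Give $(h',1)$ the constant reward $1/2$ for $h'\ne h$, and give all remaining pairs reward $0$. Every policy other than $\alpha$ and its modification at step $h$ has gap at least $1/2$. The instance is therefore local.

Suppose that $\mathcal R\le R$ and that $f^h_n<F_n(\mu-\Delta)$ for some $n$ in the stated range. Pair $(h,2)$ is visited at most $R/\Delta=n_0\le n$ times. Policy $\beta$ is played at most $2R\le K/4$ times. Hence $(h,1)$ is visited at least $K/2>n$ times.

Consider its $(n+1)$-st visit, which occurs after episode $\sqrt K$. At that time $(h,2)$ has at most $n$ visits. By (2), its score is at least $F_n(\mu-\Delta)>f_n^h$. Replacing $(h,1)$ by $(h,2)$ gives a dominating policy, contrary to Definition 3. So the event in the lemma implies $\mathcal R>R$. ∎

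*Lemma 2:* Let $\theta\in(0,1)$ and $M>0$ satisfy
$$2\theta M^p\le\nu,\qquad H^2\theta M\max\{1,\theta K\}\le1/4.\tag{7}$$
Put $g=\theta M/2$ and $n_*=1/(8H\theta)$. Consider the instance in which each $(h,1)$ has law $P_{\theta,M}$, each $(h,2)$ pays $0$, and each $(h,3)$ pays $1/2-g$. Suppose that, with probability at least $3/4$,
$$F_n(1/2)-f_n^h\le\frac M{100}\max\{\theta,1/n\}\quad\text{for all }h\text{ and all }n\in(n_*,K/4].\tag{8}$$
Then the instance is global, and every plug-in learner has $\mathcal R\ge\rho:=H\theta MK/8$ on it with probability at least $1/2$.

*Proof:* Policy $\beta$ is optimal and $\alpha$ has gap $Hg$. Every other policy has gap at least $1/4$, so the instance is global.

Let $Z_n$ be the total number of outliers among the first $n$ samples of the pairs $(h,1)$. The sequence $Z_n/n$ is a nonnegative reverse martingale with mean $H\theta$. By Doob's inequality, with probability at least $7/8$,
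$$Z_n<8H\theta n\quad\text{for all }n.\tag{9}$$
In particular, $Z_n=0$ for $n\le n_*$. We work on the event that (8) and (9) both hold, which has probability at least $5/8$.

Suppose that $\mathcal R<\rho$. Then the first chain is used fewer than $\rho/(Hg)=K/4$ times. Policies on that chain other than $\alpha$ are played fewer than $4\rho$ times, and $4\rho\le n_*$ by (7).

Consider the last episode in which $\beta$ is played. It occurs after episode $3K/4$, and $\beta$ has already been played $N_\beta\ge K/4$ times. At that point, let $N<K/4$ be the number of uses of the first chain, and let $n_h$ be the count of $(h,1)$. Then $N-n_*\le n_h\le N$.

If some $n_h=0$, then $\alpha$ dominates $\beta$, so assume all counts are positive. A pair $(h,1)$ that has shown no outlier has score exactly $F_{n_h}(1/2)$. A pair that has shown one has $n_h>n_*$, and hence $n_h\ge N/2$. By (9), there are at most $\min\{H,8H\theta N\}$ pairs of the second kind. Thus (8) gives
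$$\sum_h\bigl(F_{n_h}(1/2)-f^h_{n_h}\bigr)\le\min\{H,8H\theta N\}\,\frac M{100}\max\{\theta,2/N\}\le\frac{16}{100}H\theta M<\frac{Hg}2.$$
By (2) and $n_h\le N_\beta$, the total score of $\alpha$ exceeds
$$HF_{N_\beta}(1/2)-Hg/2\ \ge\ HF_{N_\beta}(1/2-g).$$
The right side is the total score of $\beta$. So $\alpha$ dominates $\beta$ in an episode in which $\beta$ is played, a contradiction. ∎

*Proof of Theorem 1:* Set
$$M=500\max\{R,(\nu K)^{1/p}\},\qquad\theta=\nu/(2M^p).$$
Then $\theta K\le1/1000$ and $\theta M\le\nu^{1/p}K^{-1/q}$. Condition (7) follows from (1).

To verify (8), cover $(n_*,K/4]$ by blocks $[n_0,2n_0)$, where $n_0$ ranges over the powers of two in $(n_*/2,K/4]$. There are at most $\log_2(2H)$ blocks. Each has $n_0\ge K/H\ge\sqrt K$ and
$$\Delta=R/n_0\le16H\theta R\le1/4.$$

Apply Lemma 1 to each block and each $h$, with $\mu=1/2-\theta M$. The total failure probability is at most $H\log_2(2H)\,\delta\le1/4$. Outside the failure event, (2) gives for each $n\le K/4$ in the block
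$$F_n(1/2)-f_n^h\le2(\theta M+\Delta)\le\frac{2M}n\Bigl(n\theta+\frac{2R}M\Bigr)\le\frac M{100n}.$$
This is (8). Lemma 2 yields $\mathcal R\ge H\nu K/(16M^{p-1})$, which is (4) with $c=1/8000$. ∎

## APPENDIX B
### PROOF OF THEOREM 2

We apply Lemma 1 to a law with much rarer outliers, for which the regret bound is smaller. We then transfer its conclusion to the law of interest.

*Proof:* Put $D=1000$ and
$$m=\frac L{D\log2\kappa},\qquad\theta=\frac mK,\qquad M=\Bigl(\frac\nu{2\theta}\Bigr)^{1/p}.$$
By (5), $1\le m\le L$. Since $\theta M\le\nu^{1/p}(L/K)^{1/q}$, condition (7) follows from (1).

Use the same dyadic blocks as before. There are now at most $\log_2(8HL)$ of them, and each has $n_0>K/(16Hm)\ge\sqrt K$. Fix a block and a step $h$.

*Step 1: the law with rarer outliers.* Define
$$u=\max\{1,n_0\theta\}\in[1,m],\qquad\theta'=\frac LK\Bigl(\frac u{D\kappa L}\Bigr)^p,\qquad\Lambda=\Bigl(\frac{D\kappa L}u\Bigr)^2.$$
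From $u\le m\le L$ and $1<p\le2$ we get $D\le\theta/\theta'\le\Lambda$. Hence $\nu'=2\theta'M^p=\nu\theta'/\theta$ lies in the range of the hypothesis. The corresponding regret bound is
$$\kappa(\nu'K)^{1/p}L^{1/q}=2^{1/p}Mu/D\le R:=2Mu/D.$$
By (7), $R\le2\theta MK/D\le K/8$. Also,
$$\Delta:=\frac R{n_0}=\frac{2M}D\max\{1/n_0,\theta\}\le\frac{32H\theta M}D\le\frac14.$$

Let $\mathcal F$ be the event that $f^h_n<F_n(1/2-\theta'M-\Delta)$ for some $n\le K/4$ in the block. By Lemma 1, $\mathcal F$ has probability at most $\delta$ under $P_{\theta',M}$.

*Step 2: change of measure.* The event $\mathcal F$ depends only on the first $2n_0$ samples of $(h,1)$. Put $j=L/(2\log\Lambda)$. A sample with at most $j$ outliers is at most $\Lambda^j=e^{L/2}$ times as likely under $P_{\theta,M}$ as under $P_{\theta',M}$. Therefore, under $P_{\theta,M}$,
$$\mathbb P(\mathcal F)\le e^{-L/2}+\mathbb P\bigl(\mathrm{Bin}(2n_0,\theta)>j\bigr).$$
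The function $x\mapsto x\log(D\kappa L/x)$ is increasing on $[1,m]$. Using $\kappa\log2\kappa\le(2\kappa)^2$, we obtain
$$u\log\frac{D\kappa L}u\le\frac{L\log(D^2\kappa\log2\kappa)}{D\log2\kappa}\le\frac{22L}D\le\frac L{16e}.$$
Thus $j\ge4eu$. The binomial has mean at most $2u$, so its tail is at most $(2eu/j)^j\le2^{-j}$.

Moreover, $j\ge L/(4\log(D\kappa L))$. Summing over all steps and blocks, the total failure probability is at most
$$H\log_2(8HL)\Bigl(e^{-L/2}+2^{-L/(4\log(D\kappa L))}\Bigr).$$
This is at most $1/4$ by (5), when $C$ is large enough.

*Step 3: conclusion.* Outside the failure event, (2) gives for each $n\le K/4$ in the block
$$F_n(1/2)-f_n^h\le2(\theta'M+\Delta)\le\frac{10M}D\max\{\theta,1/n\}.$$
This is (8). By Lemma 2, with probability at least $1/2$,
$$\mathcal R\ge HmM/8\ge H(\nu K)^{1/p}m^{1/q}/16,\tag{10}$$
which proves (6). ∎

## APPENDIX C
### PROOF OF THEOREM 3

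*Lemma 3:* Consider an instance of class $k$, and suppose that $w_1(n_1)\le1/(40H)$. Assume that the following hold for all $n\in[n_1,K]$.

- (i) The $n$-sample score of every pair is within $w_1(n)$ of its mean.
- (ii) If $k=H$, the sum of the $n$-sample scores of each candidate is within $w_H(n)$ of its value.

Let $\Delta$ be the gap between the candidates. Then Algorithm 1 has regret at most $3Hn_1$, or at most $3Hn_1+n\Delta$ for some $n\le K$ with $\Delta\le2w_k(n)$. The same holds for the two-score variant, with (ii) referring to the second score.

*Proof:* Line 1 costs at most $3Hn_1$ and gives every pair exactly $n_1$ visits. Afterwards, every total score is within $1/40$ of the value of its policy. So $\Pi$ contains the optimal policy, and every member of $\Pi$ has gap at most $1/16+1/20<1/8$. Thus $\Pi$ contains only candidates.

Only candidates are played after line 1. Hence the pairs specific to one candidate always have a common count.

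A policy that dominates the choice in line 3 has a larger total score, so it lies in $\Pi$ and is the other candidate. It would then have the larger index, which is impossible. The domination test therefore never changes the choice.

Suppose the worse candidate is played after line 1, and let $n$ be the count of its own pairs just before its last play. By (i) or (ii), comparing the two indices gives $\Delta\le2w_k(n)$. That candidate is played at most $n$ times after line 1. ∎

*Proof of Theorem 3:* Put $\iota=3L\ge\log(8HK/\delta)$. Conditions (i) and (ii) involve at most $8HK$ one-sided deviations. It suffices to give each of them probability at most $e^{-\iota}$.

**(a)** The sub-Gaussian tail bound allows $w_k(n)=\sqrt{2k\nu\iota/n}$.

**(b)** Let $M=\lambda(\nu n/\iota)^{1/p}$. The score is the mean of the $n$ rewards after projection onto $[-M,1+M]$. It is regular, with $F_n(x)=x$.

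Suppose $M\ge1$, and let $Y$ be a projected reward minus the true mean. Then
$$|Y|\le2M,\qquad|\mathbb EY|\le\nu M^{1-p},\qquad\mathbb EY^2\le\nu(2M)^{2-p}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm Y/(2M)}\le\exp(\nu M^{-p})$. By Markov's inequality, a sum of $kn$ independent such variables exceeds $2M\iota+2kn\nu M^{1-p}$ with probability at most $e^{-\iota}$. The same holds for its negative. Dividing by $n$ gives
$$w_k(n)=2(\lambda+k\lambda^{1-p})\,\nu^{1/p}(\iota/n)^{1/q}.$$

**(c)** Use $b=\lceil8\iota\rceil$ blocks of size $\lfloor n/b\rfloor$ when $n\ge b$, and the sample mean otherwise. This score is regular and does not involve $\nu$.

The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. So a block mean deviates by more than
$$w_1(n)=(8\nu)^{1/p}(2b/n)^{1/q}$$
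with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}\le e^{-\iota}$. Take $w_H=Hw_1$. For a smaller moment bound $\nu'$, use $\nu'$ in the widths and keep $n_1$.

**(d)** Use the score of (b) with $\lambda=1$ as the first score, and with $\lambda=H^{1/p}$ as the second. Then
$$w_k(n)=4(k\nu)^{1/p}(\iota/n)^{1/q}.\tag{11}$$

In each case, choose the least $n_1$ for which $w_1(n_1)\le1/(40H)$ and the side condition $M\ge1$ or $n_1\ge b$ holds where needed. This $n_1$ is at most polynomial in $H,L,\nu,1/\nu$, so $3n_1\le\sqrt K$ by (1). Since $nw_k(n)$ is increasing, Lemma 3 bounds the regret by $3Hn_1+2Kw_k(K)$. Take $B_0$ to be a common polynomial upper bound on $3Hn_1$. ∎

## APPENDIX D
### PROOFS OF THEOREM 4 AND THE COROLLARIES

*Proof of Theorem 4:* Let $\theta=1/(2kK)$, $M=(k\nu K)^{1/p}$ and $g=\theta M/2$. For $k=H$, take the instance of Lemma 2. For $k=1$, take the instance in the proof of Lemma 1, with $h=1$, law $P_{\theta,M}$ at $(1,1)$, and constant reward $1/2-g$ at $(1,2)$. Form a second instance of the same class by replacing $P_{\theta,M}$ with the constant $1/2$.

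Let $n$ count the episodes that use the first chain when $k=H$, or the pair $(1,1)$ when $k=1$. The regret is at least $kgn$ in the first instance and at least $kg(K-n)$ in the second.

With probability at least $1/2$, the first instance has no outlier among its $kK$ noisy samples. Conditionally on this event, the learner behaves as in the second instance. Hence one of the two instances has regret at least $kgK/2=M/8$ with probability at least $1/4$. ∎

*Proof of Corollary 1:* Theorem 4 gives $\kappa\ge1/8$. If $\kappa(\nu K)^{1/p}>K/8$, the lower bound follows from (1). Otherwise, Theorem 1 gives
$$\kappa(H\nu K)^{1/p}\ge cH(\nu K)^{1/p}/\max\{\kappa,1\}^{p-1}.$$
Thus $\kappa^p\ge cH^{1/q}$ after adjusting $c$. For the upper bound, take $\lambda=H^{1/(pq)}$ in Theorem 3(b). ∎

*Proof of Corollary 2:* The hard instance has $g=\theta M/2=\nu/(4M^{p-1})$, so $(\nu/g)^{1/(p-1)}=4^{1/(p-1)}M$. The lower bound is then (10).

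For the upper bound, apply Lemma 3 with $\Delta=Hg$ and the width (11). The inequality $\Delta\le2w_H(n)$ gives
$$n\Delta\le8^q\,\iota\,(\nu/g)^{1/(p-1)}.$$
Finally, $B_0\le(\nu K/(2L))^{1/p}\le M$ by (1), so the cost of line 1 is absorbed. ∎

## REFERENCES

[1] H.-J. Park and K. Lee, "Heavy-tailed reinforcement learning with penalized robust estimator," *IEEE Access*, 2024, doi: 10.1109/ACCESS.2024.3424828.

[2] V. Zhuang and Y. Sui, "No-regret reinforcement learning with heavy-tailed rewards," in *Proc. AISTATS*, 2021.

[3] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[4] K. Lee, H. Yang, S. Lim, and S. Oh, "Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards," in *Proc. NeurIPS*, 2020.

[5] R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge, "Combinatorial bandits revisited," in *Proc. NeurIPS*, 2015.

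[6] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," in *Proc. NeurIPS*, 2016.

[7] M. Simchowitz and K. Jamieson, "Non-asymptotic gap-dependent regret bounds for tabular MDPs," in *Proc. NeurIPS*, 2019.

[8] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *Proc. AISTATS*, 2017.

[9] G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli, "$(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits," in *Proc. COLT*, 2024.

[10] G. Genalti and A. M. Metelli, "Parameter-free heavy-tailed bandits," 2026, arXiv:2607.29460.

[11] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, no. 6, 2016.

[12] Z. Chen and Y. Cherapanamjeri, "Statistical barriers to affine-equivariant estimation," 2023, arXiv:2310.10758.

[13] G. Lugosi and S. Mendelson, "Multivariate mean estimation with direction-dependent accuracy," 2020, arXiv:2010.11921.

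[14] J. Huang, H. Zhong, L. Wang, and L. F. Yang, "Tackling heavy-tailed rewards in reinforcement learning with function approximation: Minimax optimal and instance-dependent regret bounds," 2023, arXiv:2306.06836.

[15] Y. Chen, Y. Liu, J. Huang, Y. Du, and L. Huang, "Best-of-both-worlds for heavy-tailed Markov decision processes," 2026, arXiv:2602.01295.

[16] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, no. 1, 1965.
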